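# A Short Proof of the Convergence Rates of Copula-based Kernel Dependence Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos, Ghahramani and Schneider (2012) measure dependence by the Maximum Mean Discrepancy between the copula and the uniform distribution. Their main results are almost sure convergence rates for two rank based estimators. We give a short proof of both rates under the original assumptions. It uses a single inequality for averages of bounded independent vectors, which we derive in a few lines from convexity. No uniform convergence theorem, martingale inequality, symmetrization, or theory of $U$-statistics is needed. The proof also yields finite sample bounds with explicit constants.

## 1. Introduction

Rank based measures of dependence are attractive in statistics and machine learning because they ignore the scale on which each variable is recorded. Póczos et al. (2012) obtained such a measure by applying the Maximum Mean Discrepancy (MMD) to the copula. Their Theorems 8 and 9 bound the errors of two estimators, with exponents that do not deteriorate as the dimension grows.

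The difficulty is that ranks are not independent. The established analysis therefore compares them with an unobserved i.i.d. sample from the copula, and then studies the MMD estimators on that sample. Three separate tools enter. The comparison uses the Dvoretzky-Kiefer-Wolfowitz (DKW) inequality (Massart, 1990). The unbiased MMD estimator is handled by the inequality of Hoeffding (1963) for $U$-statistics. The biased one is handled by the inequality of McDiarmid (1989), symmetrization, and a Rademacher average. For the last two steps, see Gretton et al. (2012, Theorems 10 and 7). (The supplement of Póczos et al. was not available to us. The DKW step is in their main text, and we infer the other two from the form of their bounds.)

Later work relies on similar tools. Roy et al. (2017) use bounded differences to prove consistency of a normalized measure with Gaussian kernel. Alquier et al. (2020, Theorem 1) give a compact argument for a related problem, with a faster rate in MMD, but they assume a twice continuously differentiable kernel and quote both DKW and an MMD concentration bound. Han et al. (2014, Lemma C6) apply McDiarmid's inequality directly to linear rank statistics. The short proof of the DKW inequality by Reeve (2024) uses a continuous time reverse martingale and Doob's maximal inequality.

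*Our contributions* are the following. (i) We derive both theorems of Póczos et al. from one elementary inequality, and prove that inequality too. (ii) We show that the term containing the kernel bound $K$ can be deleted from their first rate. (iii) We obtain finite sample bounds with explicit constants and no $\log d$ factor.

We keep the comparison with an i.i.d. sample, but observe that it needs only the *average* error of the ranks, so no supremum has to be controlled. Given one observation, its normalized rank vector is an average of independent vectors in $\mathbb{R}^d$. An empirical kernel mean is an average of independent vectors as well, and the same inequality covers both. The $U$-statistic then requires no probabilistic argument of its own.

All proofs are in the Appendix. The results they take for granted are the inequalities of Jensen and Markov and the first Borel-Cantelli lemma.

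**Notation**: $\|\cdot\|$ is the Euclidean or Hilbert space norm, according to its argument. Subscripts index sample points and superscripts index coordinates. $P_{\mathbf X}$ is the distribution of $\mathbf X$. For $\mathbf x,\mathbf y\in\mathbb{R}^d$, the vector $\mathbf 1[\mathbf y\le\mathbf x]\in\{0,1\}^d$ has $j$-th coordinate $1$ exactly when $y^j\le x^j$.

## 2. Maximum Mean Discrepancy

We begin with the assumptions on the kernel, which are those of Póczos et al. (2012). Let $k$ be the reproducing kernel of a real Hilbert space $\mathcal H$ of functions on $[0,1]^d$. Put $\phi(\mathbf x)\doteq k(\cdot,\mathbf x)$, so that $k(\mathbf x,\mathbf y)=\langle\phi(\mathbf x),\phi(\mathbf y)\rangle$. We assume that there are $K,L>0$ with

$$0\le k(\mathbf x,\mathbf y)\le K,\qquad |k(\mathbf x,\mathbf z)-k(\mathbf y,\mathbf z)|\le L\|\mathbf x-\mathbf y\|$$

for all $\mathbf x,\mathbf y,\mathbf z\in[0,1]^d$. It follows that

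$$\|\phi(\mathbf x)-\phi(\mathbf y)\|^2=[k(\mathbf x,\mathbf x)-k(\mathbf y,\mathbf x)]+[k(\mathbf y,\mathbf y)-k(\mathbf x,\mathbf y)]\le 2\min\{K,\,L\|\mathbf x-\mathbf y\|\}.$$

In particular $\phi$ is continuous on a compact set, so $\mathcal H$ is separable and the expectations below exist.

**Definition 1.** *The mean embedding of a distribution $P$ on $[0,1]^d$ is $\mu[P]\doteq\mathbb E_{\mathbf V\sim P}[\phi(\mathbf V)]$. The MMD of $P$ and $Q$ is $\|\mu[P]-\mu[Q]\|$.*

Let $D\doteq(2\min\{K,L\sqrt d\})^{1/2}$. For any distributions $P,Q$ on the cube, with $\mathbf V\sim P$ and $\mathbf W\sim Q$, we have

$$\|\mu[P]-\mu[Q]\|\le\mathbb E\|\phi(\mathbf V)-\phi(\mathbf W)\|\le D, \tag{1}$$

$$|\langle\phi(\mathbf x)-\phi(\mathbf y),\mu[P]\rangle|=|\mathbb E[k(\mathbf x,\mathbf V)-k(\mathbf y,\mathbf V)]|\le L\|\mathbf x-\mathbf y\|. \tag{2}$$

These apply in particular to point masses and to empirical distributions.

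## 3. The Copula of Distributions

Let $\mathbf X_1,\mathbf X_2,\ldots$ be i.i.d. copies of $\mathbf X\in\mathbb{R}^d$, whose marginal distribution functions are $F_1,\ldots,F_d$. Write

$$\mathbf F(\mathbf x)\doteq(F_1(x^1),\ldots,F_d(x^d)),\qquad \mathbf Z\doteq\mathbf F(\mathbf X),\qquad \mathbf Z_i\doteq\mathbf F(\mathbf X_i).$$

For continuous marginals, $P_{\mathbf Z}$ is the copula distribution of $\mathbf X$. Our bounds do not use continuity.

The $\mathbf Z_i$ are i.i.d., but they cannot be observed. From $m\ge2$ observations one computes instead the *empirical copula*

$$\widehat{\mathbf Z}_i\doteq\frac1m\sum_{l=1}^m\mathbf 1[\mathbf X_l\le\mathbf X_i],\qquad 1\le i\le m. \tag{3}$$

Thus $m\widehat Z_i^j$ is the rank of $X_i^j$ among $X_1^j,\ldots,X_m^j$.

## 4. Dependence Estimation

Let $\mathbf U,\mathbf U_1,\ldots,\mathbf U_n$ be i.i.d. and uniform on $[0,1]^d$. This sample may be either reused or redrawn as $m$ changes. Consider the mean embeddings of the three samples,

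$$\widehat a\doteq\frac1m\sum_{i=1}^m\phi(\widehat{\mathbf Z}_i),\qquad a\doteq\frac1m\sum_{i=1}^m\phi(\mathbf Z_i),\qquad b\doteq\frac1n\sum_{i=1}^n\phi(\mathbf U_i).$$

The dependence measure of Póczos et al. (2012) is $I\doteq\|\mu[P_{\mathbf Z}]-\mu[P_{\mathbf U}]\|$. Their estimators of $I^2$ (for $n=m$) and of $I$ (for any $n$) are

$$\widehat I_u^2\doteq\frac1{m(m-1)}\sum_{i\ne j}\big\langle\phi(\widehat{\mathbf Z}_i)-\phi(\mathbf U_i),\,\phi(\widehat{\mathbf Z}_j)-\phi(\mathbf U_j)\big\rangle,\qquad \widehat I_b\doteq\|\widehat a-b\|.$$

Expanding the inner products gives the kernel sums in their paper.

Both estimators are controlled by the rank error $\rho$ and the sampling error $\eta$, where

$$\rho\doteq\frac1m\sum_{i=1}^m\|\widehat{\mathbf Z}_i-\mathbf Z_i\|,\qquad \eta\doteq\|a-\mu[P_{\mathbf Z}]\|+\|b-\mu[P_{\mathbf U}]\|.$$

**Lemma 2.** *For every realization of the samples, $|\widehat I_b-I|\le2\sqrt{L\rho}+\eta$. If $n=m$, then also*

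$$|\widehat I_u^2-I^2|\le4L\rho+2D\eta+\frac{D^2}{m-1}.$$

To bound $\rho$ and $\eta$ we use the following form of a familiar notion.

**Definition 3.** *A random variable $R\ge0$ is $\sigma$-sub-Gaussian if $\mathbb E\cosh(tR/\sigma)\le e^{t^2/2}$ for all $t>0$.*

For such a variable, Markov's inequality gives

$$\Pr[R>\sigma t]\le\frac{e^{t^2/2}}{\cosh(t^2)}\le2e^{-t^2/2}. \tag{4}$$

**Lemma 4** (Averages of bounded vectors). *Let $\xi_1,\ldots,\xi_N$ be independent random vectors in a separable real Hilbert space, with norms at most $c>0$. Suppose that all but at most one of them have mean zero. Then $\|\frac1N\sum_l\xi_l\|$ is $(c/\sqrt N)$-sub-Gaussian.*

Apart from the one exceptional summand, this is the Hilbert space Hoeffding inequality of Pinelis (1994, Theorem 3.5), a standard tool in kernel methods (e.g. Rosasco et al., 2010). We take the use of $\cosh$ from Pinelis. In place of his differential inequality we apply the chord argument of Hoeffding (1963) to $\cosh\sqrt s$. The convexity of this function is used in a similar way, for symmetric summands, in *Learning Robust Allocations from Incomplete Payoff Matrices* (2026, Lemma C.1).

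The exceptional summand accommodates the term $l=i$ in (3). Conditioning on the ranked observation, a classical device for rank statistics (Hájek, 1968), then gives our substitute for the DKW inequality.

**Lemma 5** (Average error of the empirical copula). *The variable $\rho$ is $\sqrt{d/m}$-sub-Gaussian.*

We can now state the convergence rates.

**Theorem 6** (Almost sure rate of $\widehat I_u^2$). *With probability one, for all sufficiently large $m$,*

$$|\widehat I_u^2-I^2|\le25\sqrt{\frac{dL^2}{m}\log m}.$$

**Theorem 7** (Almost sure rate of $\widehat I_b$). *Let $n=g(m)$ be any sequence of positive integers. With probability one, for all sufficiently large $m$,*

$$|\widehat I_b-I|\le3\left(\frac{dL^2}{m}\log m\right)^{1/4}+4\left(\frac{K(m+n)}{mn}\log m\right)^{1/2}.$$

These contain Theorems 8 and 9 of Póczos et al. (2012), including the dependence on $d$, $L$, $K$ and $n$. Their Theorem 8 states the almost sure order

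$$\max\left\{\sqrt{\frac{dL^2}{m}\log(4dm^2)},\ \sqrt{\frac{K^2}{m}\log(4m^2)}\right\},$$

and the bound in Theorem 6 is at most $25$ times the first entry. Their Theorem 9 states, for $g(m)\to\infty$, the almost sure order

$$\max\left\{\left(\frac{8dL^2}{m}\log(4dm^2)\right)^{1/4},\ \left(\frac{2K(m+n)}{mn}\log(4m^2)\right)^{1/2}\right\}+\sqrt{\frac Km}+\sqrt{\frac Kn},$$

and the bound in Theorem 7 is at most $7$ times the maximum.

## 5. Discussion and Conclusion

We have proved the convergence rates of both copula based kernel estimators from one convexity argument. Lemma 4 in $\mathbb{R}^d$ replaces the DKW inequality and the union bound over coordinates. The same lemma in $\mathcal H$ replaces McDiarmid's inequality and the Rademacher argument. Expanding a square replaces the inequality for $U$-statistics. The argument does not show that the empirical distribution functions converge uniformly, which turns out to be unnecessary for these theorems. It does give error bounds at every sample size and confidence level, stated as (7) and (8) below.

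## Appendix: Proofs

### A.1. Proof of Lemma 2

Let $J\doteq\|a-b\|$. The triangle inequality gives $|J-I|\le\eta$. Since $\widehat a$, $a$ and $b$ are mean embeddings, (2) gives

$$|\widehat I_b^2-J^2|=\left|\frac1m\sum_{i=1}^m\big\langle\phi(\widehat{\mathbf Z}_i)-\phi(\mathbf Z_i),\ \widehat a+a-2b\big\rangle\right|\le4L\rho. \tag{5}$$

The first claim follows, because $|x-y|^2\le|x^2-y^2|$ for $x,y\ge0$.

Now let $n=m$. As in the usual comparison of $U$- and $V$-statistics, we separate the diagonal terms of $\|\widehat a-b\|^2$:

$$m\widehat I_b^2=(m-1)\widehat I_u^2+q,\qquad q\doteq\frac1m\sum_{i=1}^m\|\phi(\widehat{\mathbf Z}_i)-\phi(\mathbf U_i)\|^2.$$

By (1), the numbers $q,\widehat I_b^2,J^2,I^2$ all lie in $[0,D^2]$. Hence

$$|\widehat I_u^2-\widehat I_b^2|=\frac{|\widehat I_b^2-q|}{m-1}\le\frac{D^2}{m-1},\qquad |J^2-I^2|=(J+I)|J-I|\le2D\eta.$$

Adding these two bounds to (5) proves the second claim. $\square$

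### A.2. Proof of Lemma 4

The function $\psi(s)\doteq\cosh\sqrt s=\sum_{p\ge0}s^p/(2p)!$ is increasing and convex on $[0,\infty)$. Let $v$ be a fixed vector of norm $r$, and let $\xi$ have mean zero and norm at most $c$. The variable

$$T\doteq r^2+2\langle v,\xi\rangle+c^2$$

is at least $\|v+\xi\|^2$. It lies in $[(r-c)^2,(r+c)^2]$, and its mean is the midpoint of this interval. Bounding $\psi$ by its chord over the interval, we get

$$\mathbb E\cosh\|v+\xi\|\le\mathbb E\psi(T)\le\frac{\cosh(r-c)+\cosh(r+c)}2=\cosh\|v\|\,\cosh c. \tag{6}$$

Number the vectors so that $\xi_2,\ldots,\xi_N$ have mean zero. We have $\cosh\|\xi_1\|\le\cosh c$. Add the other vectors one at a time, applying (6) conditionally on the preceding ones. This gives

$$\mathbb E\cosh\Big\|\sum_{l=1}^N\xi_l\Big\|\le(\cosh c)^N\le e^{Nc^2/2}.$$

The same bound for the vectors $t\xi_l/(c\sqrt N)$, whose norms are at most $t/\sqrt N$, is the assertion of the lemma. $\square$

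### A.3. Proof of Lemma 5

Fix $i$. By (3),

$$\widehat{\mathbf Z}_i-\mathbf Z_i=\frac1m\sum_{l=1}^m\big(\mathbf 1[\mathbf X_l\le\mathbf X_i]-\mathbf F(\mathbf X_i)\big).$$

The summands lie in $[-1,1]^d$, so their norms are at most $\sqrt d$. Given $\mathbf X_i$, they are independent, and those with $l\ne i$ have mean zero. Applying Lemma 4 conditionally and then averaging over $\mathbf X_i$ shows that $\|\widehat{\mathbf Z}_i-\mathbf Z_i\|$ is $\sqrt{d/m}$-sub-Gaussian. Since $\cosh$ is convex, the average $\rho$ of these $m$ variables has the same property, whatever their joint distribution. $\square$

### A.4. Proof of Theorems 6 and 7

The vectors $\phi(\mathbf Z_i)-\mu[P_{\mathbf Z}]$ are independent, have mean zero, and have norm at most $D$ by (1). The same holds for the vectors $\phi(\mathbf U_i)-\mu[P_{\mathbf U}]$. Apply Lemma 4 to these two families and Lemma 5 to $\rho$. By (4), for every $t>0$, with probability at least $1-6e^{-t^2/2}$,

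$$\rho\le t\sqrt{\frac dm},\qquad \eta\le Dt\left(\frac1{\sqrt m}+\frac1{\sqrt n}\right)\le Dt\sqrt{\frac{2(m+n)}{mn}}.$$

Insert these bounds in Lemma 2. For $n=m$, using $D^2\le2L\sqrt d$, we obtain

$$|\widehat I_u^2-I^2|\le L\sqrt d\left(\frac{12\,t}{\sqrt m}+\frac2{m-1}\right). \tag{7}$$

For any $n$, using $D^2\le2K$, we obtain

$$|\widehat I_b-I|\le2\left(\frac{dL^2t^2}{m}\right)^{1/4}+2t\left(\frac{K(m+n)}{mn}\right)^{1/2}. \tag{8}$$

Take $t=2\sqrt{\log m}$. The failure probabilities are then at most $6/m^2$, which is summable. By the Borel-Cantelli lemma, almost surely (7) with $n=m$ and (8) with $n=g(m)$ hold for all large $m$. Theorem 6 follows because $2/(m-1)\le\sqrt{(\log m)/m}$ for large $m$. Theorem 7 follows because $2\sqrt2\le3$. $\square$
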